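# Timestep Sampling and the Wasserstein Cost of Limited Capacity: Flow Matching Is an Order-Optimal Loss for Strongly Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with limited capacity cannot fit its data, so training returns whichever available distribution has the smallest loss. For Gaussian data and a linear bottleneck, timestep sampling tuned to the data can make this the distribution closest in Wasserstein distance. We ask what a loss fixed in advance can guarantee for arbitrary data with finite second moment. We measure a loss by its *selection ratio*, the worst-case factor by which its minimizer exceeds the smallest available squared Wasserstein error. For strongly log-concave models of condition number $L$, each represented by its exact velocity field, we prove three results. (i) Flow matching with Beta(2,2) timesteps has ratio $O(1+\log L)$ in every dimension. (ii) In high dimension, no per-example loss of polynomial growth improves on this order, even for Gaussian models. (iii) For $L\ge3$, a timestep density has a finite ratio if and only if its mass within $\delta$ of the data endpoint is of order $\delta^2$. The upper bound extends to smooth multimodal models satisfying a Talagrand inequality. It also extends to nonlinear predictors with a tied bottleneck when the marginals of the data are regular in this sense.

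## 1 Introduction

Flow matching trains a network by regression on noisy inputs $z_t=tx+(1-t)\epsilon$, with the timestep $t$ drawn from a density $w$ (Lipman et al., 2023). With unlimited capacity, every positive $w$ leads to the same optimum. With limited capacity, some error is unavoidable and $w$ decides where it falls.

Anonymous (2027) analyzes this decision for Gaussian data and a linear predictor of rank $m$. The loss minimizer keeps $m$ covariance eigendirections, and a concentrated logit-normal density can make it keep those that minimize the Wasserstein error. That density is built from the spectrum of the data, and the argument relies on closed forms available only in the linear Gaussian model.

Practice differs in three ways. The data are not Gaussian, the capacity constraint is not a choice of eigendirections, and the timestep density is chosen without solving the problem first. This leads to our question: *How close to the best available Wasserstein error can a fixed training loss get, and which timestep densities get there?*

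We answer it, up to universal constants, for every capacity constraint given by a family of strongly log-concave distributions of condition number at most $L$. The data need only have a finite second moment. The best achievable factor is of order $1+\log L$, and ordinary flow matching attains it with

$$w_{\rm B}(t)=6t(1-t).$$

Our contributions are as follows.

- **A guarantee under limited capacity.** In Section 4, we prove that Beta(2,2) training is within a factor $O(1+\log L)$ of the best model in the family. For smooth models with a Talagrand inequality and curvature at least $-\beta$, the factor grows by $1+\beta$.
- **A matching limit for every loss.** In Section 5, we show that every per-example loss of polynomial growth loses a factor of order $\log L$ in high dimension. Replacing denoising by another objective of this kind cannot improve the order.
- **All timestep densities that work.** In Section 6, we prove a dichotomy for strongly log-concave models. A density with quadratic mass at the data endpoint attains the optimal order. Every other density has an infinite ratio, already in two dimensions with $L=3$.
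- **Nonlinear bottlenecks.** In Section 7, we give, for each prediction target from $v$-prediction up to but excluding $x$-prediction, one data-independent density that selects a nearly optimal tied subspace. Here the marginals of the data must be regular.

## 2 Related Work

**Timestep sampling.** Likelihood weighting makes the denoising loss control relative entropy (Song et al., 2021). Kingma & Gao (2023) express monotone weightings as averages of variational bounds over noise levels and propose sigmoid weighting. Min-SNR weighting (Hang et al., 2023) and logit-normal sampling (Esser et al., 2024) perform well empirically; see also Gagneux et al. (2026). The closest work is Anonymous (2027), whose question about Wasserstein-optimal selection we take up.

**Wasserstein bounds from the training loss.** Kwon et al. (2022) and Albergo & Vanden-Eijnden (2023) bound Wasserstein error by the loss, with constants exponential in Lipschitz constants of the learned field. Dupuis et al. (2026) give further bounds, and Zhou (2026) shows that a small velocity error alone is insufficient. Such one-sided bounds do not compare the trained model with the best available one.

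**Transport inequalities.** For a standard Gaussian model, the first inequality of Theorem 1 follows from the martingale coupling of Eldan et al. (2020); see Mikulincer (2021, Eq. 16). For log-concave models, its linearization can be derived from the Bochner formula of Klartag & Putterman (2023). Our proof uses displacement convexity (McCann, 1997), as in transport proofs of Talagrand's inequality (Cordero-Erausquin, 2002). Section 6 uses a monotonicity property due to Wibisono (2025).

**Selection among misspecified models.** Per-example losses include the usual scoring rules (Gneiting & Raftery, 2007). Bellemare et al. (2017) observe that Wasserstein distance lacks their unbiased sample gradients. Bousquet et al. (2019) determine optimal approximation factors in total variation for unrestricted procedures. We determine the order of the factor in $W_2^2$ for procedures that minimize an average loss.

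## 3 Problem Setup

**Data and models.** The data law $p$ belongs to $\mathcal P_2$, the laws on $\mathbb R^D$ with finite second moment. For $q\in\mathcal P_2$, let

$$v_q(z;t)=\mathbb E[x-\epsilon\mid z_t=z],\qquad x\sim q,\quad \epsilon\sim\mathcal N(0,I_D)\ \text{independent}.$$

The ODE with velocity $v_q$ carries $\mathcal N(0,I_D)$ to $q$ as $t\uparrow1$. Until Section 7, a capacity constraint is a family $\mathcal Q$ of laws, and training chooses among the fields $v_q$ with $q\in\mathcal Q$. The family need not contain $p$.

**Training loss.** For a timestep density $w$ on $(0,1)$, define

$$\ell_w(q,x)=\int_0^1w(t)\,\mathbb E_\epsilon\|v_q(z_t;t)-(x-\epsilon)\|^2\,dt .$$

Subtracting the Bayes loss gives the excess loss

$$\Delta_w(p\|q)=\mathbb E_p\ell_w(q,x)-\mathbb E_p\ell_w(p,x)=\int_0^1w(t)\,\mathbb E_p\|v_q(z_t;t)-v_p(z_t;t)\|^2dt. \tag{1}$$

We write $\Delta_{\rm B}$ when $w=w_{\rm B}$.

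**Regularity of the models.** Let $\mathcal S(L)$ consist of the densities $q=e^{-V}$ with $I_D\preceq\nabla^2V\preceq LI_D$. It contains the Gaussians with covariance eigenvalues in $[1/L,1]$. The lower bound $I_D$ fixes the scale.

For $\beta\ge0$ and $L>0$, let $\mathcal M(\beta,L)$ consist of the densities $q=e^{-V}\in\mathcal P_2$ such that

$$-\beta I_D\preceq\nabla^2V\preceq LI_D,\qquad W_2^2(\mu,q)\le2\,\mathrm{KL}(\mu\|q)\quad\text{for all }\mu\in\mathcal P_2. \tag{2}$$

The second condition is Talagrand's inequality. We have $\mathcal S(L)\subset\mathcal M(0,L)$. After rescaling, every Gaussian smoothing of a boundedly supported law belongs to some $\mathcal M(\beta,L)$. The parameters depend only on the ratio of support radius to smoothing scale, though they can be exponentially large in its square (Chen et al., 2021; Otto & Villani, 2000).

**Per-example losses.** A *per-example loss* is a real function $\ell(q,x)$, specified in each dimension. We require only that, on centered Gaussian models $q\in\mathcal S(L)$, it be jointly Borel in the covariance and $x$, with $|\ell(q,x)|\le C(1+\|x\|)^k$. The constants $C,k$ may depend on $D$ and $L$. Negative log-likelihood, score matching and every $\ell_w$ qualify.

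**Definition 1 (Selection ratio).** For a class $\mathcal C$ of models, $\operatorname{Sel}(\ell,\mathcal C)$ is the infimum of all $K\ge1$ such that

$$\mathbb E_p\ell(q,x)\le\mathbb E_p\ell(q',x)\quad\Longrightarrow\quad W_2^2(p,q)\le K\,W_2^2(p,q') \tag{3}$$

for all $p\in\mathcal P_2$ and $q,q'\in\mathcal C$ for which both expectations are finite. All dimensions are included unless one is specified.

Thus (3) says that a loss minimizer over any family $\mathcal Q\subset\mathcal C$ is within a factor $K$ of the best member of $\mathcal Q$.

## 4 Beta Sampling: From Training Loss to Generation Error

We first compare the excess loss with the generation error in both directions. Proofs for this section are in Appendix B.

**Theorem 1 (Two-sided comparison).** *For every $p\in\mathcal P_2$ and $q\in\mathcal M(\beta,L)$,*

$$\frac{W_2^2(p,q)}{140(1+\beta)}\le\Delta_{\rm B}(p\|q)\le\big(6+3\log(1+L)\big)\,W_2^2(p,q). \tag{4}$$

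The proof also gives $\Delta_{\rm B}(p\|q)\le6\,\mathrm{KL}(p\|q)$. Hence a Talagrand inequality for $q$ is necessary for the first inequality to hold with any constant.

**Theorem 2 (Selection by Beta sampling).** *Let $p\in\mathcal P_2$ and $\mathcal Q\subset\mathcal M(\beta,L)$. If $\hat q\in\mathcal Q$ minimizes $\mathbb E_p\ell_{w_{\rm B}}(q,x)$ over $\mathcal Q$ to within $\eta\ge0$, then*

$$W_2^2(p,\hat q)\le140(1+\beta)\Big[\big(6+3\log(1+L)\big)\inf_{q\in\mathcal Q}W_2^2(p,q)+\eta\Big]. \tag{5}$$

The same density works for every data law, dimension and family. In terms of clean-data error and uniform log-SNR, it assigns a weight proportional to $t^2$. This is within a factor of two of sigmoid weighting with zero bias.

**Remark 1 (Finite samples).** The data law in Theorem 2 can be an empirical measure $p_n$. With $K=420(1+\beta)(2+\log(1+L))$, an exact minimizer of the empirical loss therefore satisfies

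$$W_2(p,\hat q)\le\sqrt K\inf_{q\in\mathcal Q}W_2(p,q)+(1+\sqrt K)\,W_2(p,p_n).$$

## 5 Optimal Training Loss

The logarithm in Theorem 2 might appear to be a defect of denoising. We next show that every per-example loss incurs it. The proof is in Appendix C.

**Theorem 3 (Lower bound for every loss).** *For each integer $N\ge1$, there are a dimension $D$ and a covariance $\Lambda$ with eigenvalues in $[4^{-N},1]$ such that every per-example loss satisfies*

$$\operatorname{Sel}\big(\ell,\{\mathcal N(0,O\Lambda O^\top):O\in\mathrm O(D)\}\big)\ge N/2 .$$

The loss may be designed with knowledge of $\Lambda$. Since a selection ratio is always at least one, Theorems 2 and 3 give our main conclusion.

**Corollary 1 (Minimax selection ratio).** *There are universal constants $c,C>0$ such that, for all $L\ge1$,*

$$c(1+\log L)\le\inf_\ell\operatorname{Sel}(\ell,\mathcal S(L))\le\operatorname{Sel}(\ell_{w_{\rm B}},\mathcal S(L))\le C(1+\log L).$$

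The obstruction is visible for a rotation-invariant quadratic loss that gives weight $c_a$ to a direction of variance $\lambda_a=4^{-a}$. Rotate the model by a small angle $\theta$ between directions $a<b$. To leading order,

$$\text{excess loss}=(\lambda_a-\lambda_b)(c_b-c_a)\theta^2,\qquad W_2^2=\frac{(\lambda_a-\lambda_b)^2}{\lambda_a+\lambda_b}\theta^2 .$$

Their ratio is comparable to $c_b-c_a$, which is additive across scales. A rotation spanning $N$ scales is therefore charged about $N$ times more, per unit of error, than some rotation between adjacent scales.

A general loss could try to escape through nonquadratic terms. The proof shows that, in high dimension, terms large enough to do so make the loss select badly under small non-Gaussian perturbations of the data.

## 6 Optimal Timestep Sampling

We now determine all densities that share the guarantee of $w_{\rm B}$. The proof is in Appendix D.

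**Theorem 4 (Characterization of timestep densities).** *For a density $w$ on $(0,1)$, the following are equivalent.*

*(a) There are $c,C>0$ such that $c\delta^2\le\int_{1-\delta}^1w(t)\,dt\le C\delta^2$ for all $\delta\in(0,1]$.*

*(b) There are $c_w,C_w>0$ such that, for all $D$, $L\ge1$, $p\in\mathcal P_2$ and $q\in\mathcal S(L)$,*
$$c_wW_2^2(p,q)\le\Delta_w(p\|q)\le C_w(1+\log L)W_2^2(p,q).$$

*(c) There is $C_w'$ such that $\operatorname{Sel}(\ell_w,\mathcal S(L))\le C_w'(1+\log L)$ for all $L\ge1$.*

*(d) $\operatorname{Sel}(\ell_w,\mathcal S(3))$ is finite in dimension two.*

Only the behavior near the data endpoint matters for these properties. Uniform sampling puts too much mass there and spends capacity on fine detail that costs little to transport. A logit-normal density puts too little mass there and neglects that detail. Both have an infinite selection ratio.

In the bulk, however, $w_{\rm B}$ resembles the logit-normal densities used in practice. Under $w_{\rm B}$, the logit of $t$ has mean zero and standard deviation $\sqrt{\pi^2/3-2}\approx1.14$. Esser et al. (2024) recommend standard deviation $1$, and the best setting reported by Anonymous (2027) has standard deviation $1.1$. The theorem does not single out this shape among the densities satisfying (a).

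## 7 Prediction Targets and Nonlinear Bottlenecks

We return to bottleneck predictors, which in general are not of the form $v_q$. The proof is in Appendix E.

Following Anonymous (2027), a network $f$ predicts $y^\alpha=\alpha x-(1-\alpha)\epsilon$ and induces the velocity

$$v_f(z;t)=\frac{f(z;t)-(2\alpha-1)z}{d_\alpha(t)},\qquad d_\alpha(t)=\alpha(1-t)+(1-\alpha)t .$$

Set $\sigma=(1-\alpha)/\alpha$. We consider tied bottlenecks with an arbitrary nonlinear core:

$$\mathcal F_m=\{(z,t)\mapsto Ug(U^\top z;t):\ U\in\mathbb R^{D\times m},\ U^\top U=I_m,\ g\text{ Borel}\}.$$

Write $p_1(f)$ for the generated law, when it is well defined, and $p_U$ for the law of $U^\top x$. Let $f_U$ be the predictor whose velocity within the subspace is $v_{p_U}$. It minimizes the velocity loss $\int w\,\mathbb E_p\|v_f-(x-\epsilon)\|^2dt$ among predictors with this $U$.

**Theorem 5 (Nonlinear subspace selection).** *For each $\alpha\in[1/2,1)$, there is a density $w_\alpha$, depending only on $\alpha$ and within universal factors of $w_{\rm B}$, with the following property. Let $p\in\mathcal P_2$, and suppose all $m$-dimensional marginals $p_U$ belong to $\mathcal M(\beta,L)$. If $f_{\hat U}$ minimizes the $w_\alpha$-weighted velocity loss over $\mathcal F_m$, then*

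$$W_2^2(p,p_1(f_{\hat U}))\le C(1+\beta)\log(2+L+\sigma^{-2})\inf_{f\in\mathcal F_m}W_2^2(p,p_1(f)).$$

*Here $C$ is universal, and the infimum is over predictors with a well-defined generated law.*

The hypothesis holds with $\beta=0$ for every $p\in\mathcal S(L)$. The benchmark includes predictors that do not minimize any training loss. The prediction target enters $w_\alpha$ through one linear constraint, which is met by rescaling $w_{\rm B}$ separately on the two sides of $t=\alpha$.

## 8 Conclusion and Discussion

For strongly log-concave models, training with a per-example loss has a worst-case Wasserstein cost that is logarithmic in the condition number. Flow matching attains this order exactly when its timestep density has quadratic mass at the data endpoint.

**Limitations and future work.** Outside Section 7, each predictor is the exact velocity field of a regular distribution. Arbitrary time-dependent residuals behave differently. Condition (a) forces $\int_0^1w^{-1}=\infty$, by Cauchy–Schwarz on dyadic intervals, and Anonymous (2027) shows that such densities give no worst-case control of those residuals. We have not determined the optimal dependence on $\beta$, or the optimal ratio in a fixed small dimension. Models supported on curved manifolds are not covered. The constants are not optimized, and we report no experiments.

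## A Preliminaries for the Proofs

Write $\gamma=\mathcal N(0,I_D)$, $p^s=p*\mathcal N(0,sI_D)$ and $q^s=q*\mathcal N(0,sI_D)=e^{-V_s}$. Let $h$ denote differential entropy, and put

$$F(s)=W_2^2(p^s,q^s),\qquad H(s)=\mathrm{KL}(p^s\|q^s),\qquad J(s)=\mathbb E_{p^s}\|\nabla\log(p^s/q^s)\|^2 .$$

Both $F$ and $H$ are nonincreasing. The function $F$ is continuous at zero and locally Lipschitz on $(0,\infty)$. Convexity of relative entropy gives $H(s)\le F(0)/(2s)$.

We use three standard facts.

**(P1) Talagrand's inequality.** If $\nabla^2V\succeq aI_D$ with $a>0$, then $W_2^2(\mu,e^{-V})\le(2/a)\mathrm{KL}(\mu\|e^{-V})$ (Otto & Villani, 2000). The transport inequality in (2) passes to products. It passes to images under $c$-Lipschitz maps with its constant multiplied by $c^2$ (Gozlan & Léonard, 2010).

**(P2) Displacement convexity.** Let $Y,Y'$ be optimally coupled, with densities and finite second moments. For $\theta\in[0,1]$,

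$$h(\theta Y+(1-\theta)Y')\ge\theta h(Y)+(1-\theta)h(Y')$$

(McCann, 1997). If $Y$ has a smooth positive density $\mu$ with finite Fisher information, then also $h(Y')\le h(Y)-\mathbb E\langle\nabla\log\mu(Y),Y'-Y\rangle$ (Villani, 2009, Ch. 23).

**(P3) Derivatives along the heat flow.** We have $H(s)=\frac12\int_s^\infty J(r)\,dr$ (Verdú, 2010). For almost every $s$, with $Y\sim p^s$ and $Y'\sim q^s$ optimally coupled,

$$F'(s)=-\mathbb E\langle Y-Y',\nabla\log p^s(Y)+\nabla V_s(Y')\rangle$$

(Villani, 2009, Theorem 23.9).

Finally, $z_t/t$ has law $p^s$ for $s=(1-t)^2/t^2$. Tweedie's formula $\mathbb E_q[x\mid z_t=ty]=y+s\nabla\log q^s(y)$ and the identity $v_q=(\mathbb E_q[x\mid z_t]-z_t)/(1-t)$ give

$$\mathbb E_p\|v_q(z_t;t)-v_p(z_t;t)\|^2=\frac{(1-t)^2}{t^4}J(s). \tag{6}$$

**Lemma 1 (Curvature after smoothing).** *Suppose $1+cs>0$. If $\nabla^2V\succeq cI_D$, then $\nabla^2V_s\succeq\frac c{1+cs}I_D$. The same implication holds with both inequalities reversed.*

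*Proof.* Write $q(x)=e^{-c\|x\|^2/2}\varphi(x)$. Completing the square gives

$$q^s(y)\propto\exp\Big(-\frac{c\|y\|^2}{2(1+cs)}\Big)\ \mathbb E_{\xi\sim\gamma}\,\varphi\Big(\frac y{1+cs}+\sqrt{\frac s{1+cs}}\,\xi\Big).$$

The expectation is log-concave if $\varphi$ is, by Prékopa's theorem. It is log-convex if $\varphi$ is, by Hölder's inequality. ∎

## B Proofs for Section 4

### B.1 Coupling the Noise

The first lemma lifts an optimal coupling of noisy samples to a coupling of the noise that produced them.

**Lemma 2.** *Let $r,\tau>0$, and suppose $\nabla^2V_r\succeq-bI_D$ with $b\ge0$. There is a coupling of $(X,\epsilon)\sim p^r\otimes\gamma$ and $(X',\epsilon')\sim q^r\otimes\gamma$ such that $X+\tau\epsilon$ and $X'+\tau\epsilon'$ are optimally coupled and*

$$\mathbb E\|\epsilon-\epsilon'\|^2\le2H(r)+b\,\mathbb E\|X-X'\|^2 .$$

*Proof.* First couple $Z=X+\tau\epsilon$ and $Z'=X'+\tau\epsilon'$ optimally. Given $(Z,Z')=(z,z')$, couple the conditional laws of $\epsilon$ given $Z=z$ and of $\epsilon'$ given $Z'=z'$ optimally. This can be done measurably (Villani, 2009, Corollary 5.22). Recover $X=Z-\tau\epsilon$ and $X'=Z'-\tau\epsilon'$.

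The laws $p^r$ and $q^r$ have bounded densities and finite second moments, so their entropies are finite. For $\theta\in(0,1)$, let $X_\theta=\theta X+(1-\theta)X'$, and define $Z_\theta,\epsilon_\theta$ likewise. The map $(x,e)\mapsto(x+\tau e,e)$ preserves volume. Since conditioning reduces entropy,

$$\begin{aligned}h(X_\theta,\epsilon_\theta)&=h(Z_\theta)+h(\epsilon_\theta\mid Z_\theta)\\&\ge h(Z_\theta)+h(\epsilon_\theta\mid Z,Z')\\&\ge\theta h(X,\epsilon)+(1-\theta)h(X',\epsilon').\end{aligned}$$

The last step applies (P2) to each of the two terms.

Let $\Psi(x,e)=V_r(x)+\|e\|^2/2+\frac D2\log2\pi$, and put $E=\mathbb E\|\epsilon-\epsilon'\|^2-b\,\mathbb E\|X-X'\|^2$. The Hessian bound gives

$$\mathbb E\Psi(X_\theta,\epsilon_\theta)\le\theta\,\mathbb E\Psi(X,\epsilon)+(1-\theta)\mathbb E\Psi(X',\epsilon')-\tfrac12\theta(1-\theta)E .$$

Relative entropy with respect to $q^r\otimes\gamma$ equals $\mathbb E\Psi-h$ and is nonnegative. Subtracting the two displays yields $0\le\theta H(r)-\frac12\theta(1-\theta)E$. Divide by $\theta$ and let $\theta\downarrow0$. ∎

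### B.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $A=\int_0^1H(s)\,ds$.

**Step 1: The loss as an integral of relative entropy.** Changing variables in (6) gives

$$\Delta_{\rm B}(p\|q)=3\int_0^\infty\frac{s}{(1+\sqrt s)^2}J(s)\,ds .$$

By (P3), $A=\frac12\int_0^\infty\min(s,1)J(s)\,ds$. Since $\frac14\min(s,1)\le s/(1+\sqrt s)^2\le\min(s,1)$,

$$\tfrac32A\le\Delta_{\rm B}(p\|q)\le6A. \tag{7}$$

Data processing also gives $A\le\mathrm{KL}(p\|q)$.

**Step 2: An inequality between three noise levels.** Let $r>0$ satisfy $42\beta r\le1$. By Lemma 1, we may apply Lemma 2 with $b=2\beta$ and $\tau^2=7r$. The quadratic

$$Q(a)=\mathbb E\|X-X'+a(\epsilon-\epsilon')\|^2$$

satisfies $Q(0)\ge F(r)$, $Q(\tau)=F(8r)$ and $Q(3\tau)\ge F(64r)$. Moreover,

$$2Q(0)-3Q(\tau)+Q(3\tau)=42r\,\mathbb E\|\epsilon-\epsilon'\|^2\le84rH(r)+84\beta rQ(0).$$

Because $2-84\beta r\ge0$, we can move the last term to the left and replace $Q(0)$ by $F(r)$. With $\Phi(r)=2F(r)-F(8r)$, this gives

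$$\Phi(r)-\Phi(8r)\le84rH(r)+84\beta rF(0). \tag{8}$$

**Step 3: Summation over scales.** Let $S=1/(1+24\beta)$ and $r_j=8^{-j}S$ for $j\ge1$. Then $42\beta r_j\le1$, and monotonicity gives $r_jH(r_j)\le\frac87\int_{r_{j+1}}^{r_j}H$. Sum (8) over $j$, using $\Phi(0+)=F(0)$ and $\Phi(S)\le2F(S)$:

$$F(0)\le2F(S)+96A+12\beta SF(0).$$

Since $12\beta S\le\frac12$, we obtain $F(0)\le4F(S)+192A$.

The law $q^S$ is the image of $q\otimes\gamma$ under a $\sqrt{1+S}$-Lipschitz map. By (P1),

$$F(S)\le2(1+S)H(S)\le2(1+1/S)A=(4+48\beta)A .$$

Hence $F(0)\le(208+192\beta)A$. Together with (7), this proves the first inequality of (4).

**Step 4: The reverse inequality.** Let $L_s=L/(1+Ls)$, and let $Y,Y'$ be as in (P3). By (P2) and Lemma 1, respectively,

$$\begin{aligned}-\mathbb E\langle Y-Y',\nabla\log p^s(Y)\rangle&\le h(p^s)-h(q^s),\\-\mathbb E\langle Y-Y',\nabla V_s(Y')\rangle&\le h(q^s)-\mathbb EV_s(Y)+\tfrac12L_sF(s).\end{aligned}$$

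Adding gives $F'(s)\le-H(s)+\frac12L_sF(0)$ almost everywhere. Integration over $(0,1)$ yields $A\le(1+\frac12\log(1+L))F(0)$. Apply (7). ∎

*Proof of Theorem 2.* For each $q\in\mathcal Q$, we have $\Delta_{\rm B}(p\|\hat q)\le\Delta_{\rm B}(p\|q)+\eta$. Apply the first inequality of (4) to $\hat q$ and the second to $q$. ∎

## C Proofs for Section 5

*Proof of Theorem 3.* Partition $D=(N+1)M$ coordinates into blocks $\mathcal I_0,\dots,\mathcal I_N$ of size $M$. Let $\Lambda$ be diagonal, with entry $\lambda_a=4^{-a}$ on $\mathcal I_a$. Choose $M$ so large that

$$e_M:=4^N\big((1+2/M)^{N-1}-1\big)^{1/2}\quad\text{satisfies}\quad3(N+1)\sqrt N\,e_M<\tfrac25. \tag{9}$$

Write $q=\mathcal N(0,\Lambda)$, identified with its density, and $q_O=\mathcal N(0,O\Lambda O^\top)$. Suppose, for a contradiction, that a loss $\ell$ satisfies (3) on this family with $1\le K\le N/2$. Every data law used below has a polynomial density with respect to a Gaussian, so all expected losses are finite.

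**Step 1: Averaging over rotations.** Using Haar probability measure on $\mathrm O(D)$, define

$$\phi(x)=\int\ell(q_G,Gx)\,dG,\qquad R(O,p)=\int\phi(y)\,p(Oy)\,dy .$$

The function $\phi$ is Borel and has polynomial growth. Invariance of Haar measure gives

$$R(O,p)=\int\mathbb E_p\,\ell(q_{GO},Gx)\,dG .$$

Rotating data and model together preserves $W_2$. Applying the contrapositive of (3) for each $G$ and averaging, we obtain

$$W_2^2(p,q_O)>KW_2^2(p,q_{O'})\quad\Longrightarrow\quad R(O,p)>R(O',p). \tag{10}$$

**Step 2: Comparing small rotations.** Take $i\in\mathcal I_a$ and $j\in\mathcal I_b$ with $a<b$. Let $O_\theta$ rotate the $(i,j)$ plane by $\theta$, with generator $T_{ij}=x_i\partial_j-x_j\partial_i$. The Gaussian Wasserstein formula gives

$$\begin{aligned}W_2^2(q,q_{O_\theta})&=2(\lambda_a+\lambda_b)-2\sqrt{(\lambda_a+\lambda_b)^2-(\lambda_a-\lambda_b)^2\sin^2\theta}\\&=\omega_{ab}\theta^2+O(\theta^4),\end{aligned}$$

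where $\omega_{ab}=(\lambda_a-\lambda_b)^2/(\lambda_a+\lambda_b)\le1$.

For a polynomial $\psi$, define the linear functional

$$B_{ij}(\psi)=\int\phi\,T_{ij}(\psi q)\,dx .$$

All derivatives in $\theta$ fall on Gaussian densities times polynomials, so no smoothness of $\phi$ is needed. By (10), $\theta=0$ is a strict local minimum of $R(O_\theta,q)$. Thus $B_{ij}(1)=0$, and

$$R(O_\theta,q)-R(I,q)=\kappa_{ij}\omega_{ab}\theta^2+o(\theta^2),\qquad\kappa_{ij}:=\frac1{2\omega_{ab}}\int\phi\,T_{ij}^2q\,dx\ge0 .$$

Now apply (10), with data $q$, to two such rotations whose angles tend to zero in a fixed proportion. This shows $\kappa_{ij}\ge\kappa_{kl}/K$ for any two coordinate pairs joining distinct blocks. Writing $\kappa=\max\kappa_{ij}$, we have

$$\kappa/K\le\kappa_{ij}\le\kappa. \tag{11}$$

**Step 3: Perturbing the data.** Let $\psi$ be a polynomial with $\mathbb E_q\psi=0$, and write $\|\psi\|$ for its $L^2(q)$ norm. Consider the data densities

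$$p_\eta=\frac{(1+\eta\psi/2)^2}{1+\eta^2\|\psi\|^2/4}\,q .$$

By (P1) and $\mathrm{KL}\le\chi^2$, we have $W_2(p_\eta,q)\le\sqrt2\,\|\psi\|\,|\eta|+o(\eta)$.

Fix $c>\sqrt2(1+\sqrt K)\|\psi\|/\sqrt{\omega_{ab}}$ and put $\theta=\pm c\eta$. For small $\eta\ne0$, the triangle inequality gives $W_2(p_\eta,q_{O_\theta})>\sqrt K\,W_2(p_\eta,q)$. Therefore (10) yields

$$0<R(O_\theta,p_\eta)-R(I,p_\eta)=\kappa_{ij}\omega_{ab}\theta^2+\theta\eta B_{ij}(\psi)+o(\eta^2).$$

Using both signs gives $|B_{ij}(\psi)|\le c\,\kappa_{ij}\omega_{ab}$. Letting $c$ decrease to its lower bound,

$$|B_{ij}(\psi)|\le3\sqrt K\,\kappa\,\|\psi\|. \tag{12}$$

This also shows that $\kappa>0$. Otherwise, (12) and $B_{ij}(1)=0$ would make $B_{ij}$ vanish on all polynomials. For $n\ge1$, the $n$th derivative of $R(O_\theta,q)$ at zero is $B_{ij}(T_{ij}^{n-1}q/q)$, so it would vanish too. But $R(O_\theta,q)$ is analytic near zero, being the integral of $\phi$ against a Gaussian density whose precision matrix is analytic in $\theta$. It would be constant near zero, contradicting the strict minimum.

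**Step 4: An exact telescoping identity.** Put $\rho_a=\sum_{i\in\mathcal I_a}x_i^2$ and $u_a=\rho_a/(M\lambda_a)$. Under $q$, the $u_a$ are independent, with mean $1$ and variance $2/M$. For $i\in\mathcal I_a$ and $j\in\mathcal I_b$, define

$$\chi_{ij}=\frac{x_ix_j}{\lambda_a\lambda_b},\qquad\psi_{ij}=\chi_{ij}\prod_{c\ne a,b}u_c .$$

Both have mean zero, and $\|\psi_{ij}-\chi_{ij}\|\le e_M$. Since $T_{ij}q=-(\lambda_a-\lambda_b)\chi_{ij}q$, the definition of $\kappa_{ij}$ gives

$$-B_{ij}(\chi_{ij})=2\kappa_{ij}\frac{\lambda_a-\lambda_b}{\lambda_a+\lambda_b}. \tag{13}$$

Regard $P=q\prod_{c=0}^Nu_c$ as a function of $(\rho_0,\dots,\rho_N)$, and let $G=P/(\rho_a\rho_b)$. Then $\psi_{ij}q=M^2x_ix_jG$, and

$$T_{ij}(x_ix_jG)=(x_i^2-x_j^2)G+2x_i^2x_j^2(\partial_{\rho_b}-\partial_{\rho_a})G .$$

Summing over the two blocks gives

$$\frac1{M^2}\sum_{i\in\mathcal I_a,\,j\in\mathcal I_b}T_{ij}(\psi_{ij}q)=P_b-P_a,\qquad P_a:=2\,\partial_{\rho_a}P+\frac{M-2}{\rho_a}P .$$

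Each $P_a$ is a polynomial times $q$ and depends on only one block index. Consequently, the averages

$$\Gamma_{ab}:=-\frac1{M^2}\sum_{i\in\mathcal I_a,\,j\in\mathcal I_b}B_{ij}(\psi_{ij})=\int\phi\,(P_a-P_b)\,dx$$

satisfy

$$\Gamma_{0N}=\sum_{a=0}^{N-1}\Gamma_{a,a+1}. \tag{14}$$

**Step 5: The contradiction.** For adjacent blocks, the fraction in (13) is $3/5$. For every pair of blocks, it is at most one. Combining (11), (13) and (12) applied to $\psi_{ij}-\chi_{ij}$,

$$\Gamma_{0N}\le2\kappa+3\sqrt K\kappa e_M,\qquad\Gamma_{a,a+1}\ge\frac{6\kappa}{5K}-3\sqrt K\kappa e_M .$$

Substitute these into (14) and divide by $\kappa$:

$$2+3(N+1)\sqrt K\,e_M\ge\frac{6N}{5K}\ge\frac{12}5 .$$

This contradicts (9). ∎

## D Proofs for Section 6

Throughout, $u=1-t$. We first give a short proof of the monotonicity found by Wibisono (2025), in a form that covers all data in $\mathcal P_2$.

**Lemma 3.** *If $q\in\mathcal S(L)$ and $p\in\mathcal P_2$, then $\tilde J(s)=(1+s)^2J(s)$ agrees almost everywhere with a nonincreasing function.*

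*Proof.* Fix $0<r<s$, and consider the conditional laws of the sample at noise level $r$ given its value $y$ at level $s$. By the chain rule, their relative entropy, averaged over $y\sim p^s$, is $H(r)-H(s)$. By Tweedie's formula, their means differ by $(s-r)\nabla\log(p^s/q^s)(y)$.

By Lemma 1, the conditional law under $q$ has curvature at least $\frac1{1+r}+\frac1{s-r}$. The distance between means is at most $W_2$, so (P1) gives

$$\frac{\tilde J(s)}2\le\frac{H(r)-H(s)}{(1+r)^{-1}-(1+s)^{-1}}. \tag{15}$$

As a function of $a=1/(1+s)$, $H$ is locally absolutely continuous with derivative $\tilde J/2$. Inequality (15) says that this derivative is at most the slope of every chord to the right. Differentiating a chord slope in its left endpoint shows that the slope is nondecreasing in that endpoint. Hence $H$ is convex in $a$, which proves the claim. ∎

*Proof of Theorem 4.* Let $m_w(\delta)=\int_{1-\delta}^1w(t)\,dt$, with $m_w(\delta)=1$ for $\delta\ge1$.

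**(a) implies (b).** The right side of (6) equals $u^2\tilde J(s)/(t^2+u^2)^2$, and $\frac12\le t^2+u^2\le1$. Thus $\Delta_w$ is within a factor four of $\int w(t)u^2\tilde J(s)\,dt$.

Under (a), with $\vartheta^2=c/(2C)$,

$$\tfrac12c\vartheta^2\delta^4\le(\vartheta\delta)^2\big(m_w(\delta)-m_w(\vartheta\delta)\big)\le\int_{1-\delta}^1w(t)u^2\,dt\le C\delta^4 .$$

The density $w_{\rm B}$ also satisfies (a), because $m_{w_{\rm B}}(\delta)=3\delta^2-2\delta^3$. By Lemma 3, the superlevel sets of $\tilde J$ are, up to null sets, intervals of the form $0<u<\delta$. Integrating over these sets shows that $\Delta_w$ and $\Delta_{\rm B}$ are comparable, with constants depending only on $c,C$. Theorem 1 gives (b).

**(b) implies (c), and (c) implies (d).** The first implication follows as in Theorem 2. The second is immediate.

**(d) implies (a).** In this part, $\asymp$ hides only universal constants. Let $g=\mathcal N(0,1/2)$, and define densities on $\mathbb R$ by

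$$p_{k,\eta}(x)=(1+\eta\sin kx)\,g(x),\qquad k\ge1,\quad0<\eta\le\frac1{4k^2}.$$

The second derivative of $\log(1+\eta\sin kx)$ has absolute value at most $\frac{16}9\eta k^2<1$. Hence $g$, $p_{k,\eta}$ and their products belong to $\mathcal S(3)$.

Gaussian conditioning gives

$$\frac{p_{k,\eta}^s(y)}{g^s(y)}=1+\eta\exp\Big(-\frac{k^2s}{2(1+2s)}\Big)\sin\frac{ky}{1+2s}.$$

This ratio lies in $[3/4,5/4]$. The mean of a squared cosine under a centered Gaussian lies in $[1/2,1]$. Using (6) and $\frac23\le t^2+2u^2\le2$, we get

$$\Delta_w(p_{k,\eta}\|g)\asymp\eta^2b_w(k),\qquad b_w(k):=\int_0^1w(t)\,k^2u^2\exp\Big(-\frac{k^2u^2}{t^2+2u^2}\Big)dt .$$

Direct integration gives $b_{w_{\rm B}}(k)\asymp k^{-2}$. Theorem 1 therefore implies $W_2^2(p_{k,\eta},g)\asymp\eta^2/k^2$.

Consider the two-dimensional data and models

$$p=p_{k,\eta}\otimes p_{k',\eta'},\qquad q=g\otimes p_{k',\eta'},\qquad q'=p_{k,\eta}\otimes g .$$

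For each model, the excess loss and the Wasserstein error equal those of its single incorrect coordinate. Choose admissible $\eta,\eta'$ with $\eta'^2b_w(k')=C_0\eta^2b_w(k)$. If the universal constant $C_0$ is large enough, then $\Delta_w(p\|q)\le\Delta_w(p\|q')$.

If (3) holds with a finite $K$, it follows that $k'^2b_w(k')\le C_1Kk^2b_w(k)$ for a universal $C_1$. Taking $k=1$ and then $k'=1$, we find $c_2,C_2>0$ such that

$$c_2k^{-2}\le b_w(k)\le C_2k^{-2}\qquad(k\ge1). \tag{16}$$

It remains to recover $m_w$ from $b_w$. For $k=1/\delta$ and $\delta/2<u\le\delta$, the factor multiplying $w$ in $b_w(k)$ is at least $\frac14e^{-3/2}$. Thus $m_w(\delta)-m_w(\delta/2)\le4e^{3/2}C_2\delta^2$. Summing dyadically gives $m_w(\delta)\le C_3\delta^2$ for all $\delta>0$, for some $C_3\ge1$.

The same factor is at most $k^2u^2e^{-k^2u^2/2}\le1$. Hence, for every integer $n\ge0$,

$$b_w(k)\le m_w(2^n/k)+C_3k^{-2}\sum_{j\ge n}16^{j+1}e^{-4^j/2}.$$

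Choose $n$ so that the last term is at most $c_2/(2k^2)$. Then (16), with $k=2^n/\delta$, gives $m_w(\delta)\ge\frac12c_24^{-n}\delta^2$. This proves (a). ∎

## E Proofs for Section 7

*Proof of Theorem 5.* Let $\Pi=I_D-UU^\top$. Let $q_U$ be the law of $UU^\top x+\sigma\Pi\epsilon$, where $x\sim p$ and $\epsilon\sim\gamma$ are independent.

**Step 1: Generated laws.** For any $f\in\mathcal F_m$ with frame $U$, the generation ODE splits into two independent parts. On the orthogonal complement, its solution is $\Pi Z_t=d_\alpha(t)\Pi Z_0/\alpha$. Thus $p_1(f)$ is the product of a law $\nu$ on the subspace and $\mathcal N(0,\sigma^2I_{D-m})$ on its complement. In particular, $p_1(f_U)=q_U$.

Projection contracts $W_2$, so $W_2(p_1(f),q_U)=W_2(\nu,p_U)\le W_2(p_1(f),p)$. Hence

$$W_2(p,q_U)\le2W_2(p,p_1(f)). \tag{17}$$

Since $\sigma\le1$, (P1) gives $q_U\in\mathcal M(\beta,\max(L,\sigma^{-2}))$.

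**Step 2: Comparing two velocity fields.** The fields $v_{f_U}$ and $v_{q_U}$ agree within the subspace. Put $n(t)=t^2\sigma^2+(1-t)^2$. On the complement, their errors relative to $x-\epsilon$ are, respectively,

$$-\frac{\Pi(x-\sigma\epsilon)}{1-t+\sigma t}\qquad\text{and}\qquad-\frac{\Pi\big((1-t)x-t\sigma^2\epsilon\big)}{n(t)}.$$

Their weighted losses therefore differ by a constant independent of $U$, plus

$$\mathbb E\|\Pi x\|^2\int_0^1w(t)k_\sigma(t)\,dt,\qquad k_\sigma(t):=\frac1{(1-t+\sigma t)^2}-\frac{(1-t)^2}{n(t)^2}. \tag{18}$$

**Step 3: Balancing the timestep density.** Substituting $y=(1-t)/(\sigma t)$ gives

$$w_{\rm B}(t)k_\sigma(t)\,|dt|=\frac{6y}{(1+\sigma y)^2}\Big[\frac1{(1+y)^2}-\frac{y^2}{(1+y^2)^2}\Big]\,|dy| .$$

The bracket is positive for $y<1$, that is, for $t>\alpha$. It is negative for $y>1$ and is $O(y^{-3})$ at infinity. Also, $(1+y)^{-2}\le(1+\sigma y)^{-2}\le1$. Consequently,

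$$A_-=-\int_0^\alpha w_{\rm B}k_\sigma\,dt\qquad\text{and}\qquad A_+=\int_\alpha^1w_{\rm B}k_\sigma\,dt$$

both lie between two positive universal constants. Define

$$w_\alpha(t)\propto w_{\rm B}(t)\Big(\frac{\mathbf 1\{t<\alpha\}}{A_-}+\frac{\mathbf 1\{t\ge\alpha\}}{A_+}\Big).$$

This density is within universal factors of $w_{\rm B}$, and it makes the integral in (18) vanish.

**Step 4: Selection.** By Steps 2 and 3, $\hat U$ minimizes $\Delta_{w_\alpha}(p\|q_U)$ over $U$. This excess loss is within universal factors of $\Delta_{\rm B}(p\|q_U)$. Theorem 1 now gives

$$W_2^2(p,q_{\hat U})\le C(1+\beta)\log(2+L+\sigma^{-2})\inf_UW_2^2(p,q_U).$$

Combining this with (17) completes the proof. ∎
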